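# Prediction When Supervised PCA Is Never Stopped

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised principal component analysis (SPCA) forecasts with weak factors by repeatedly screening predictors against the target, extracting a principal component, and projecting it out. Its theory requires the iteration to stop once the factors have been found. We ask what SPCA predicts if it is never stopped. With $T$ observations and $qN$ of $N$ predictors retained at each step, the answer depends on $\omega=2qN\log(1/q)/T$, the strength of a spurious factor that screening creates. We work in a Gaussian approximate factor model with sparse loadings. If $\omega$ diverges more slowly than the strength of the weakest true factor, SPCA stays consistent at every later step, including the last, where it fits the sample exactly. Retaining $T$ predictors and never stopping therefore gives a forecast with no tuning parameter, which can be consistent where PCA, PLS and ridge forecasts all converge to zero. We also find exact limits at both ends of this range. For bounded $\omega$, the cost of superfluous factors is an explicit geometric series. When $\omega$ is comparable to the strength of the true factor, the forecast is multiplied by an explicit constant, which can be arbitrarily large.

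**Keywords:** Supervised PCA, weak factors, marginal screening, number of factors, benign overfitting

## 1 Introduction

Since Stock and Watson (2002), forecasts from large panels have commonly been built on principal components. When factors load on few predictors, these components are too noisy to be useful. Giglio, Xiu and Zhang (henceforth GXZ) address this with an iterative version of the supervised PCA of Bair et al. (2006); see also Piironen and Vehtari (2018). Each step retains the predictors that covary most with the current residual of the target, extracts their first principal component, and projects it out.

GXZ prove consistency under a rule that stops the iteration when no predictive factor remains. Stopping appears essential, because every later step searches the whole panel for noise that resembles the target. Their empirical forecasts do deteriorate as factors are added, and their Example S2.2 leaves open the effect of even one step taken on pure noise. This paper asks what happens if the iteration continues until it fits the sample exactly.

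The answer rests on one observation. Screening turns the retained noise into a one-factor panel whose factor is the current residual of the target. On the scale of the eigenvalues of $\beta'\beta$, where $\beta$ is the loading matrix, this spurious factor has strength $\omega=2qN\log(1/q)/T$. If it is weaker than the true factors, those are extracted first. If it is nevertheless strong, it then absorbs the remaining noise in the target with vanishing weights. We show that under these two conditions SPCA needs no stopping rule.

We also determine how the procedure fails outside this range. If $\omega$ is bounded, $j$ superfluous factors add $\sigma^2\{1-(1+\omega)^{-j}\}/(1+\omega)$ to the mean squared error, where $\sigma^2$ is the variance of the unpredictable part of the target. If $\omega$ is $\delta$ times the strength of a single true factor, the first step multiplies the optimal forecast by $\{(1-\delta)^2+4\delta R^2\}^{-1/2}$, where $R^2$ is the predictable share of the target's variance. For $R^2=1\%$ and $\delta=1$, the forecast is five times too large.

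Our work adds to the theory of supervised factor methods. GXZ, Hounyo and Li (2026), and Hou et al. (2026) work in regimes where the selected sets agree asymptotically with non-random sets. Here noise determines most of the selected predictors, and the number of steps can be as large as $T$. For unsupervised estimators, Fan and Liao (2022) and Liao et al. (2026) justify using a bounded number of superfluous factors, and Green and Romanov (2024) compute the limiting risk of principal component regression. Their extra components are not chosen to fit the target.

Our paper also relates to benign overfitting (Bartlett et al. (2020)). Bunea et al. (2022) and Liao et al. (2023) show that minimum-norm interpolation can be consistent in factor models. It fails for the very weak factors allowed here, as we explain in Section 3.4. For isotropic designs, Muthukumar et al. (2020) show that orthogonal matching pursuit run to completion pays a price for fitting noise that vanishes at best logarithmically. The corresponding term for SPCA is of order $1/\omega$.

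Several ingredients are familiar. Fan et al. (2012) study the spurious fit produced by screening. A Gaussian matrix whose rows are selected by their projection on one fixed direction is the matrix analyzed by Lu and Li (2020) in phase retrieval, with observations and variables interchanged. Our uniform bounds follow the pattern of Milman's (1971) proof of Dvoretzky's theorem. What is new is the analysis of the iteration, in which each screening direction depends on the same data, and of its interaction with true factors.

Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For an index set $I$, $A_{[I]}$ is the matrix $A$ with the rows outside $I$ set to zero. The number of retained predictors is the integer $m=qN$, and
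$$
\|A\|_{(m)}=\max_{|I|\le m}\|A_{[I]}\|,\qquad \ell=2\log(1/q),\qquad \omega=m\ell/T .
$$
Limits are taken as $N,T\to\infty$.

### 2.2 Model Setup

We use the model of GXZ with a scalar target and no observed regressors:
$$
x_t=\beta f_t+u_t,\qquad y_{t+h}=\alpha'f_t+z_{t+h}.
$$
Stacking $T$ training pairs gives $X=\beta F+U\in\mathbb R^{N\times T}$ and $y=F'\alpha+z\in\mathbb R^T$. The loadings $\beta=(\beta_1,\dots,\beta_K)$ are non-random, with $\beta'\beta=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$ in decreasing order. We call $\lambda_k$ the strength of factor $k$. Both $K$ and $\alpha$ are fixed. We allow $K=0$, in which case conditions on $\beta$ are void.

**Assumption 1.** The columns of $U$ are i.i.d. $\mathcal N(0,\Sigma_u)$ and independent of $(F,z)$, where $\Sigma_u$ has unit diagonal and $\|\Sigma_u\|=O(1)$. In probability, $T^{-1}FF'\to\mathbb I_K$, $T^{-1}Fz\to0$, and $T^{-1}z'z\to\sigma^2>0$.

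The factors and prediction errors may be non-Gaussian and serially dependent. The idiosyncratic errors may be cross-sectionally correlated.

**Assumption 2.** $q\to0$, and $\omega$ is bounded away from zero.

Since $N/T=\omega/(q\ell)$, this implies $N/T\to\infty$.

**Assumption 3.** The set $S$ of nonzero rows of $\beta$ has size $N_0=o(qN)$.

GXZ retain fewer predictors than load on the factors. We retain more, and Proposition 3.1 shows that this distinction matters.

**Assumption 4.** For $k<K$, $\limsup\lambda_{k+1}/\lambda_k<1$. For $k\le K$ and every sequence of index sets $I$,
$$
\Big\|\sum_{j\ge k}\alpha_j\beta_{j[I]}\Big\|^2=o(\lambda_k)\quad\text{implies}\quad\sum_{j\ge k}\|\beta_{j[I]}\|^2=o(\lambda_k).
$$

The second condition says that no important group of predictors is hidden from screening by cancellation. For $K=1$, the assumption is simply $\alpha\neq0$. The second condition also holds if all $\alpha_k\ne0$ and either the factors load on disjoint sets or $\lambda_{k+1}/\lambda_k\to0$ for each $k<K$.

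### 2.3 Supervised PCA Without a Stopping Rule

The following is Algorithm 1 of GXZ with their selection rule (6). We normalize the estimated factors and remove the stopping rule.

**Algorithm 1.** Set $M_1=\mathbb I_T$, $r_1=y$, and $\widehat\gamma_0=0$. For $k=1,\dots,T$:

1. Let $I_k$ index the $m$ entries of $Xr_k$ that are largest in absolute value.
2. Let $s_k$ be the leading singular value of $X_{[I_k]}M_k$, with left and right singular vectors $\varsigma_k$ and $\xi_k$.
3. Set $M_{k+1}=M_k-\xi_k\xi_k'$ and $r_{k+1}=M_{k+1}y$.
4. Set $\zeta_k=s_k^{-1}\{\varsigma_k-\sum_{i<k}(\varsigma_k'X\xi_i)\zeta_i\}$ and $\widehat\gamma_k=\widehat\gamma_{k-1}+(\xi_k'y)\zeta_k$.

If the residual vanishes early, the weights are left unchanged thereafter. The estimated factors $\xi_k$ are orthonormal and $X'\widehat\gamma_k=y-r_{k+1}$, so $\widehat\gamma_T$ interpolates the sample.

At a new observation $x_*=\beta f_*+u_*$, the forecast $\widehat\gamma_k'x_*$ misses the optimal forecast $\alpha'f_*$ by $(\beta'\widehat\gamma_k-\alpha)'f_*+\widehat\gamma_k'u_*$. We measure this by the excess risk
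$$
\mathcal E_k=\|\beta'\widehat\gamma_k-\alpha\|^2+\widehat\gamma_k'\Sigma_u\widehat\gamma_k .
$$
If $f_*=O_{\rm P}(1)$ and $u_*$ is independent of the sample, then $\mathcal E_k\to0$ gives consistency in the sense of GXZ.

An informal example explains the role of $\omega$.

**Example 1.** Let $K=0$. The sample covariance of a typical retained predictor with $y$ is about $\sqrt\ell$ standard errors. In the sample, this predictor therefore has a loading of about $\pm(\ell/T)^{1/2}$ on the standardized target. The squared loadings of the $m$ retained predictors sum to about $\omega$. The PCA step thus sees a factor of strength $\omega$ that equals the target and has no counterpart out of sample.

## 3 Asymptotic Theory

### 3.1 Consistency Without Stopping

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold, $\omega\to\infty$, and $\omega/\lambda_K\to0$. Then*
$$
\max_{K\le k\le T}\mathcal E_k\xrightarrow{\rm P}0,\qquad \max_{K<k\le T}\big|\,\omega\|\widehat\gamma_k\|^2-\sigma^2\big|\xrightarrow{\rm P}0 .
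$$

Because the result is uniform in $k$, it covers every data-dependent rule that does not stop before step $K$, as well as the choice never to stop. The second statement identifies the price of fitting the noise. It is paid at step $K+1$ and, to first order, does not grow afterwards.

### 3.2 The Cost of Superfluous Factors

When $\omega$ is bounded, each superfluous factor absorbs only part of the residual.

**Theorem 3.2.** *Suppose that Assumptions 1–4 hold with $\Sigma_u=\mathbb I_N$, that $\omega$ is bounded, and that $\lambda_K\to\infty$. For each fixed $j\ge0$, we have $\beta'\widehat\gamma_{K+j}\xrightarrow{\rm P}\alpha$ and*
$$
\frac{\|r_{K+j+1}\|^2}{T}=\frac{\sigma^2}{(1+\omega)^j}+o_{\rm P}(1),\qquad
\mathcal E_{K+j}=\frac{\sigma^2}{1+\omega}\Big\{1-\frac1{(1+\omega)^{j}}\Big\}+o_{\rm P}(1).
$$
*There is an absolute constant $\omega_0$ such that, if $\omega\ge\omega_0$, these statements hold uniformly over $0\le j\le T-K$. In that case $\mathcal E_T=\sigma^2/(1+\omega)+o_{\rm P}(1)$.*

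Every unit of spurious in-sample fit thus costs $1/(1+\omega)$ units out of sample.

The case $K=0$, $j=1$ is Example S2.2 of GXZ, who suggest that SPCA lies between PCA and partial least squares (PLS) there. It need not. Under Assumption 2, both PCA and PLS have vanishing excess risk in that example, by (2) below. SPCA has excess risk $\sigma^2\omega/(1+\omega)^2$, which equals $\sigma^2/4$ at $\omega=1$.

### 3.3 Amplification of the Forecast

At the other end of the range, the spurious factor competes with a true one. For $K=1$, write $\lambda=\lambda_1$ and $R^2=\alpha^2/(\alpha^2+\sigma^2)$.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold with $K=1$ and $\alpha\ne0$, that $\lambda\to\infty$, and that $\omega/\lambda\to\delta\in(0,\infty)$. Define*
$$
\Delta=\sqrt{(1-\delta)^2+4\delta R^2},\qquad \Delta_\infty=\Delta+\frac{\Delta+\delta-1}{2\delta}-R^2 .
$$
*Then $\Delta_\infty>\Delta$, $\max_k\|\widehat\gamma_k\|\xrightarrow{\rm P}0$, and*
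$$
\beta'\widehat\gamma_1\xrightarrow{\rm P}\frac{\alpha}{\Delta},\qquad \max_{2\le k\le T}\Big|\beta'\widehat\gamma_k-\frac{\alpha}{\Delta_\infty}\Big|\xrightarrow{\rm P}0 .
$$

As $R^2\to1$, both multipliers tend to $(1+\delta)^{-1}$. This is the attenuation that GXZ find for PCA and PLS with a noiseless target, with $N$ replaced by $2qN\log(1/q)$.

With a noisy target the bias can have the opposite sign. The multiplier $1/\Delta$ is the resonance curve of a damped oscillator. If $R^2<1/2$, it exceeds one for $\delta<2-4R^2$, and it peaks at $\delta=1-2R^2$ with value $\{4R^2(1-R^2)\}^{-1/2}$. For $R^2<(2-\sqrt3)/4\approx6.7\%$, the peak exceeds two. SPCA with the correct number of factors is then worse than a forecast of zero, although its correlation with the optimal forecast tends to one.

Together, the three theorems show that the range in Theorem 3.1 is exact.

**Corollary 3.1.** *Suppose that Assumptions 1–3 hold with $K=1$, $\alpha\neq0$ and $\Sigma_u=\mathbb I_N$. Then $\max_{1\le k\le T}\mathcal E_k\xrightarrow{\rm P}0$ if and only if $\omega\to\infty$ and $\omega/\lambda\to0$.*

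### 3.4 Tuning Parameter Selection

Theorem 3.1 removes the need to tune the number of factors. It also suggests a default for $q$. If $qN=T$, then $\omega=2\log(N/T)$, and the following is immediate.

**Corollary 3.2.** *Suppose that Assumptions 1 and 4 hold, and that*
$$
N/T\to\infty,\qquad N_0/T\to0,\qquad \lambda_K/\log(N/T)\to\infty. \tag{1}
$$
*Then Algorithm 1 with $qN=T$ satisfies $\mathcal E_T\xrightarrow{\rm P}0$.*

For comparison, let $\Sigma_u=\mathbb I_N$. PCA regression, PLS regression, ridge regression and minimum-norm interpolation all have weights $\gamma=X(X'X)^{-1}v$ with $\|v\|\le\|y\|$. The rows outside $S$ make the smallest eigenvalue of $X'X$ at least $(1-o_{\rm P}(1))N$, while $\|\beta'X\|=O_{\rm P}((1+\lambda_1)\sqrt T)$. Hence, under any tuning,
$$
\|\gamma\|^2=O_{\rm P}(T/N),\qquad \|\beta'\gamma\|=O_{\rm P}\big((1+\lambda_1)T/N\big). \tag{2}
$$
All these forecasts converge to zero if $T\lambda_1/N\to0$. Condition (1) allows this, for instance with $K=1$, $N=T^2$ and $N_0\asymp\lambda\asymp T^{1/2}$.

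Assumption 3 cannot be dropped, even for the simplest pervasive factor.

**Proposition 3.1.** *Suppose that Assumptions 1 and 2 hold with $K=1$, $\alpha\ne0$ and $\beta=(1,\dots,1)'$. If $\log N=o(T)$ and $\omega\to\infty$, then $\max_k\|\widehat\gamma_k\|\xrightarrow{\rm P}0$ and $\beta'\widehat\gamma_1\xrightarrow{\rm P}\alpha$, but*
$$
\max_{2\le k\le T}\Big|\beta'\widehat\gamma_k-\frac{\alpha}{1+\sqrt{1-R^2}}\Big|\xrightarrow{\rm P}0 .
$$

Here the first step chooses among equally good predictors by their noise, and the projection passes that noise to all the others. One superfluous factor then removes up to half of the forecast. Such ties are excluded by Assumption 5 of GXZ, so there is no conflict with their results.

## 4 Conclusion

Screening creates a factor of its own, whose strength $\omega$ is known to the forecaster. With sparse loadings, SPCA needs no stopping rule when this factor is strong in absolute terms and weak relative to the true factors. At the two ends of this range, its errors have closed forms.

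Our results are asymptotic and assume Gaussian, serially independent idiosyncratic errors. We do not treat $\omega\to0$. For $\omega<\omega_0$, Theorem 3.2 covers any fixed number of superfluous factors but not exact interpolation, and the constant $\omega_0$ given by our proof is large.

## References

Bair, E., T. Hastie, D. Paul, and R. Tibshirani (2006). Prediction by supervised principal components. *Journal of the American Statistical Association 101*, 119–137.

Bartlett, P. L., P. M. Long, G. Lugosi, and A. Tsigler (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences 117*, 30063–30070.

Bunea, F., S. Strimas-Mackey, and M. Wegkamp (2022). Interpolating predictors in high-dimensional factor regression. *Journal of Machine Learning Research 23*.

Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics 280*, 643–689.

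Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, 317–366.

Fan, J., S. Guo, and N. Hao (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *Journal of the Royal Statistical Society B 74*, 37–65.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association 117*, 909–924.

Giglio, S., D. Xiu, and D. Zhang. Prediction when factors are weak. Manuscript, with supplement.

Green, A. and E. Romanov (2024). The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

Hou, W., Z. Gao, and R. S. Tsay (2026). Supervised factor-augmented matrix regression with weak factors. arXiv:2611.08941.

Hounyo, U. and Z. Li (2026). Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

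Liao, Y., X. Ma, A. Neuhierl, and Z. Shi (2023). Benign overfitting in economic forecasting via noise regularization. arXiv:2312.05593.

Liao, Y., X. Tong, W. Wang, and D. Xiu (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

Lu, Y. M. and G. Li (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Information and Inference 9*, 507–541.

Milman, V. D. (1971). A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Functional Analysis and Its Applications 5*, 288–295.

Muthukumar, V., K. Vodrahalli, V. Subramanian, and A. Sahai (2020). Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory 1*, 67–83.

Piironen, J. and A. Vehtari (2018). Iterative supervised principal components. *Proceedings of AISTATS*.

Stock, J. H. and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association 97*, 1167–1179.

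Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT 12*, 99–111.

## Appendix: Mathematical Proofs

We divide $X,U,F,y,z$ by $\sqrt T$, which leaves every $\widehat\gamma_k$ unchanged. Then $FF'\to\mathbb I_K$, $Fz\to0$ and $\|z\|\to\sigma$. Put $\eta=\ell^{-1/4}$ and $\tau=(\ell/T)^{1/2}$, so that $m\tau^2=\omega$. Let
$$
e_k=r_k/\|r_k\|,\qquad \tau_k=\min_{i\in I_k}|(Xe_k)_i|,\qquad H_k=S\cup I_1\cup\dots\cup I_{k-1}.
$$
We write $F_k$ for the $k$th row of $F$, $b_k=\beta_k/\sqrt{\lambda_k}$, and $B=(b_1,\dots,b_K)$.

For vectors and matrices, $o_{\rm P}$ and $O_{\rm P}$ refer to $\|\cdot\|$. Signs of singular vectors are chosen as convenient. We use Weyl's inequality and Wedin's (1972) theorem without comment: a perturbation that is negligible relative to the gap between the two leading singular values changes the leading singular vectors by $o(1)$.

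Since $M_kX'\varsigma_k=s_k\xi_k$, induction gives $X'\zeta_k=\xi_k$. Also, $\varsigma_i'XM_k=0$ for $i<k$. For $l\ge0$, define
$$
\Pi_lv=v-\sum_{i\le l}(v'X\xi_i)\zeta_i .
$$
This map annihilates $\varsigma_1,\dots,\varsigma_l$ and satisfies $X'\Pi_lv=M_{l+1}X'v$. For $k>l$,
$$
s_k\zeta_k=\Pi_l\varsigma_k-\sum_{l<i<k}(\varsigma_k'X\xi_i)\zeta_i. \tag{A.1}
$$
Finally, let $\|v\|_\beta=\|v\|+\omega^{-1/2}\|\beta'v\|$, and let $L_l$ be the maximum of $\|\Pi_lv\|_\beta$ over unit vectors $v$ with at most $m$ nonzero entries.

### A.1 Proof of Theorem 3.1

By Lemma A.3, $L_K=O_{\rm P}(1)$ and
$$
\|\beta FM_{K+1}\|=\|B'(X-U)M_{K+1}\|\le\|B'U\|+o_{\rm P}(\sqrt\omega)\le\|\Sigma_u\|^{1/2}+o_{\rm P}(\sqrt\omega). \tag{A.2}
$$
So Lemma A.2 applies with $l=K$ and $\epsilon=o_{\rm P}(1)$. Write $g=g_{K+1}$ and $e=e_{K+1}$. Part (i) of that lemma gives
$$
\varsigma_{K+1}=g+o_{\rm P}(1),\quad \xi_{K+1}=e+o_{\rm P}(1),\quad s_{K+1}=\sqrt\omega(1+o_{\rm P}(1)),\quad U'g=\sqrt\omega(e+o_{\rm P}(1)).
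$$
Moreover, $\|B'g\|\le\|U_{[S]}\|/\|U_{[I_{K+1}]}e\|=o_{\rm P}(1)$ by Lemma A.1(iv).

By Lemma A.3, $r_{K+1}=z+o_{\rm P}(1)$, $\sqrt\omega\,\widehat\gamma_K=o_{\rm P}(1)$, and $\Pi_K\varsigma_{K+1}=g+o_{\rm P}(1)$. Hence
$$
\sqrt\omega\,\widehat\gamma_{K+1}=\sigma g+o_{\rm P}(1).
$$
The remainder has $O(m)$ nonzero entries, and $\|U\|_{(m)}=O_{\rm P}(\sqrt\omega)$. Thus $FU'\widehat\gamma_{K+1}=\sigma Fe+o_{\rm P}(1)=o_{\rm P}(1)$, and likewise $FU'\widehat\gamma_K=o_{\rm P}(1)$. Lemma A.3(iv) now proves the claims for $k=K$ and $k=K+1$.

Lemma A.2(ii) with $j=1$ gives $\max_{k>K}\sqrt\omega\|\widehat\gamma_k-\widehat\gamma_{K+1}\|_\beta=o_{\rm P}(1)$, which extends them to all $k$. ∎

### A.2 Proof of Theorem 3.2

We use the notation of Lemma A.4. Let $\kappa=\sigma/(\sigma^2+\alpha_K^2)^{1/2}$, with $\kappa=0$ if $K=0$. Assumption 4 implies $\alpha_K\neq0$, so $\kappa<1$. We show by induction that, for each fixed $k>K$,
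$$
Fe_k=o_{\rm P}(1),\qquad U_{[S]}e_k=o_{\rm P}(1),\qquad U_{[H_k\setminus S]}e_k=a_k+o_{\rm P}(1), \tag{A.3}
$$
where every entry of $a_k$ is at most $\kappa\tau$ in absolute value.

*The initial step.* Lemma A.3 gives $e_{K+1}=z/\sigma+o_{\rm P}(1)$. Since $U_{[S]}z=O_{\rm P}(\sqrt{N_0/T})$, the first two claims hold. The set $H_{K+1}\setminus S$ is the disjoint union of $J_1,\dots,J_K$. For $i\le K$, Lemma A.4 and $A_iz=z$ give
$$
U_{[J_i]}e_{K+1}=(e_i'e_{K+1})\,\tau\,\mathrm{sign}(\theta_i)+o_{\rm P}(1).
$$
The coefficient $e_i'e_{K+1}=\|r_{K+1}\|/\|r_i\|$ converges to a number no larger than $\kappa$. This proves the third claim.

*Predictors selected again.* Assume (A.3) at step $k$, and let $Q=I_k\cap H_k$. For $i\in Q\setminus S$, we have $|(Ue_k)_i|\ge(1-\eta)\tau$. Therefore, eventually,
$$
|(Ue_k-a_k)_i|\ge\tfrac12(1-\kappa)|(Ue_k)_i|.
$$
It follows that $U_{[Q\setminus S]}e_k=o_{\rm P}(1)$ and $|Q|=o_{\rm P}(m)$. Lemmas A.3(ii) and A.4(ii) then yield
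$$
X_{[Q]}e_k=o_{\rm P}(1),\qquad\|X_{[Q]}M_k\|\le\|U_{[Q\cup S]}\|+o_{\rm P}(1)\le1+o_{\rm P}(1). \tag{A.4}
$$

*The principal component.* Since $|J_k|/m\to1$, Lemma A.4 gives $\|\theta_k\|^2=\omega+o_{\rm P}(1)$. Let $g_k=\theta_k/\|\theta_k\|$ and $n_k=W_k'g_k$. Then
$$
\|n_k\|=1+o_{\rm P}(1),\qquad A_kn_k=o_{\rm P}(1),\qquad U'g_k=\sqrt\omega\,e_k+n_k+o_{\rm P}(1).
$$
The range of $A_k$ contains $e_k$, $\xi_1,\dots,\xi_{k-1}$, and the rows of $X_{[Q]}M_k$. So $X_{[J_k]}M_k=\theta_ke_k'+W_k+o_{\rm P}(1)$, and $X_{[J_k]}M_kX_{[Q]}'=o_{\rm P}(1)$ by (A.4). Consequently,
$$
X_{[I_k]}M_kX_{[I_k]}'=\omega g_kg_k'+(\mathbb I_N)_{[J_k]}+X_{[Q]}M_kX_{[Q]}'+o_{\rm P}(1).
$$
The sets $J_k$ and $Q$ are disjoint. By (A.4), the leading eigenvalue is $s_k^2=1+\omega+o_{\rm P}(1)$, and all others are at most $1+o_{\rm P}(1)$. Thus $\varsigma_k=g_k+o_{\rm P}(1)$.

Lemma A.3(ii) gives $\|X_{[I_k]}M_{K+1}\|=O_{\rm P}(1)$, so $M_{K+1}X'\varsigma_k=\sqrt\omega e_k+n_k+o_{\rm P}(1)$. In particular, $\varsigma_k'X\xi_i=o_{\rm P}(1)$ for $K<i<k$. Using (A.1), Lemma A.3(iii) and $B'g_k=0$, we obtain, up to $o_{\rm P}(1)$,
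$$
\xi_k=\frac{\sqrt\omega e_k+n_k}{\sqrt{1+\omega}},\quad \zeta_k=\frac{g_k}{\sqrt{1+\omega}},\quad e_{k+1}=\frac{e_k-\sqrt\omega n_k}{\sqrt{1+\omega}},\quad\frac{\|r_{k+1}\|^2}{\|r_k\|^2}=\frac1{1+\omega}. \tag{A.5}
$$

*Closing the induction.* Since $A_kn_k=o_{\rm P}(1)$, both $Fn_k$ and $U_{[H_k]}n_k$ are $o_{\rm P}(1)$. Also,
$$
U_{[J_k]}(e_k-\sqrt\omega n_k)=\theta_k-\sqrt\omega W_kW_k'g_k=o_{\rm P}(1).
$$
So (A.3) holds at step $k+1$ with $a_{k+1}=a_k/\sqrt{1+\omega}$.

*The risk.* The last identity in (A.5) gives the formula for the residual. The others give
$$
\widehat\gamma_{K+j}=\sigma\sqrt\omega\sum_{i=1}^j(1+\omega)^{-(i+1)/2}g_{K+i}+o_{\rm P}(1).
$$
The remainder has $O(m)$ nonzero entries and $FU'g_{K+i}=o_{\rm P}(1)$, so Lemma A.3(iv) yields $\beta'\widehat\gamma_{K+j}\to\alpha$. The unit vectors $g_{K+i}$ have disjoint supports. Summing the squared coefficients gives the formula for $\mathcal E_{K+j}$.

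*Uniformity.* The bound (A.2) does not require $\omega\to\infty$. For $\omega\ge1$, it shows that Lemma A.2 with $l=K$ has $\epsilon\le C\omega^{-1/4}+o_{\rm P}(1)$, where $C$ is absolute. Choose $\omega_0\geq1$ with $C\omega_0^{-1/4}<1/144$. Then
$$
\max_{k\ge K+j}\|\widehat\gamma_k-\widehat\gamma_{K+j}\|_\beta\le(3/4)^jO_{\rm P}(1),
$$
where the $O_{\rm P}(1)$ term does not depend on $j$. The residual norms decrease in $k$. Letting $T\to\infty$ and then $j\to\infty$ completes the proof. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.1

Take $\alpha>0$ and $R>0$ without loss of generality, and write $b=b_1$ and $f=F'/\|F\|$.

By Lemma A.1(iv), $\|U_{[I_k\setminus S]}e_k\|^2\ge(m-N_0)(1-\eta)^2\tau^2=(1-o(1))\omega$. Part (iii) then gives $U_{[I_k\setminus S]}=\sqrt\omega(g_ke_k'+o_{\rm P}(1))$ for a unit vector $g_k$ that vanishes on $S$. Part (iv) also gives $U_{[S]}=o_{\rm P}(\sqrt\lambda)$ and $\beta_{[S\setminus I_k]}Fe_k=o_{\rm P}(\sqrt\lambda)$. Therefore, whenever $|f'e_k|$ has a positive limit,
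$$
X_{[I_k]}=\sqrt\lambda\,\{bf'+\sqrt\delta\,g_ke_k'+o_{\rm P}(1)\},\qquad b'g_k=0. \tag{A.6}
$$

Let $G=ff'+\delta e_1e_1'$. Since $f'e_1\to R\in(0,1)$, its two nonzero eigenvalues converge to $\mu_\pm=(1+\delta\pm\Delta)/2>0$. Let $w_\pm$ be the corresponding eigenvectors, and put $c_\pm=f'w_\pm$ and $d_\pm=e_1'w_\pm$. On the plane spanned by $f$ and $e_1$, we have $w_\pm w_\pm'=\pm(G-\mu_\mp\mathbb I)/\Delta+o_{\rm P}(1)$ and $f'G^{-1}f=1$. Hence, up to $o_{\rm P}(1)$,
$$
c_\pm d_\pm=\pm\frac{R\mu_\pm}{\Delta},\qquad c_-^2=\frac{\mu_+-1-\delta R^2}{\Delta},\qquad\frac{c_+^2}{\mu_+}+\frac{c_-^2}{\mu_-}=1. \tag{A.7}
$$
The first identity shows that the limit of $c_-^2$ is positive. In the next two paragraphs, all identities hold to first order.

*First step.* By (A.6), $\xi_1=w_+$, $s_1^2=\lambda\mu_+$, and $b'\varsigma_1=c_+/\sqrt{\mu_+}$. Thus $\beta'\zeta_1=c_+/\mu_+$. Since $\|y\|R\to\alpha$,
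$$
\beta'\widehat\gamma_1=\|y\|\,d_+c_+/\mu_+=\alpha/\Delta .
$$

*Second step.* Now $e_2=w_-$, so (A.6) applies again and gives $X_{[I_2]}M_2=\sqrt\lambda(c_-b+\sqrt\delta g_2)w_-'$. Thus $\xi_2=w_-$, $s_2^2=\lambda(c_-^2+\delta)$, and $b'\varsigma_2=c_-/(c_-^2+\delta)^{1/2}$. Also, $\varsigma_2'X\xi_1=\sqrt\lambda\,c_+b'\varsigma_2$. Step 4 of the algorithm and (A.7) yield
$$
\beta'\zeta_2=\frac{c_-}{c_-^2+\delta}\Big(1-\frac{c_+^2}{\mu_+}\Big)=\frac{c_-^3}{\mu_-(c_-^2+\delta)},
$$
$$
\beta'\widehat\gamma_2=\frac\alpha\Delta+\|y\|\,d_-\,\beta'\zeta_2=\frac{\alpha}{\Delta(1+c_-^2/\delta)} .
$$
By (A.7), the last denominator converges to $\Delta_\infty$, which therefore exceeds $\Delta$.

*Later steps.* Both $f$ and $y$ lie in the span of $w_+$ and $w_-$. So $r_3=o_{\rm P}(1)$ and $\beta FM_3=o_{\rm P}(\sqrt\omega)$. The vectors $\zeta_1,\zeta_2$ are $O_{\rm P}(\omega^{-1/2})$, while $\|X\|_{(m)}$ and $\|\beta\|$ are $O_{\rm P}(\sqrt\omega)$. Hence $L_2=O_{\rm P}(1)$. Lemma A.2(ii) with $l=2$ and $j=0$ gives $\max_{k\ge2}\sqrt\omega\|\widehat\gamma_k-\widehat\gamma_2\|_\beta=o_{\rm P}(1)$. This proves Theorem 3.3.

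In Corollary 3.1, sufficiency is Theorem 3.1. If the condition fails, one of the following holds along a subsequence.

- $\lambda$ is bounded. Every weight vector then has excess risk at least $\alpha^2/(1+\lambda)$.
- $\omega/\lambda\to\infty$. Then $|\beta'\widehat\gamma_1|\le\sqrt\lambda\|y\|/s_1=o_{\rm P}(1)$, because $s_1\ge\sqrt m\,\tau_1\ge(1-\eta)\sqrt\omega$.
- $\lambda\to\infty$ and $\omega/\lambda\to\delta\in(0,\infty)$. By Theorem 3.3, $\beta'\widehat\gamma_1$ and $\beta'\widehat\gamma_2$ have different limits.
- $\lambda\to\infty$ and $\omega$ is bounded. By Theorem 3.2, $\mathcal E_2$ does not vanish.

In each case, $\max_k\mathcal E_k$ does not converge to zero. ∎

### A.4 Proof of Proposition 3.1

Take $\alpha>0$, put $\varrho=(1-R^2)^{1/2}$, and let $\mathbf 1_I$ be the indicator vector of $I$. Note that $\tau\to0$. We apply Lemma A.1(i)–(iii) with the empty set in place of $S$.

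Suppose that $|I|=m$, $\|e\|=1$, and $(Ue)_i\ge(1-o_{\rm P}(1))\tau$ on a subset $I'\subset I$ with $|I'|/m\to1$. Since $\|U_{[I]}e\|^2\le(1+o(1))\omega$, expanding the square gives $\|U_{[I]}e-\tau\mathbf 1_{I'}\|^2=o_{\rm P}(\omega)$. By Lemma A.1(iii),
$$
U_{[I]}=\tau\mathbf 1_Ie'+o_{\rm P}(\sqrt\omega). \tag{A.8}
$$

*First step.* We have $Fe_1\to R>0$ and $\max_i|(Ue_1)_i|=O_{\rm P}(\sqrt{\log N/T})=o_{\rm P}(1)$. So $I_1$ indexes the $m$ largest entries of $Ue_1$, and (A.8) applies with $e=e_1$. Thus $\varsigma_1=\mathbf 1_{I_1}/\sqrt m+o_{\rm P}(1)$, and $v_1=\varsigma_1/\beta'\varsigma_1$ satisfies
$$
X'v_1=F'+\tau e_1+o_{\rm P}(\tau).
$$
It follows that $\widehat\gamma_1=(\alpha+o_{\rm P}(1))v_1$ and $e_2=z/\sigma+o_{\rm P}(1)$. Since $M_2X'v_1=0$, we also have
$$
M_2F'=-\varrho\tau e_2+o_{\rm P}(\tau). \tag{A.9}
$$

*Second step.* By (A.9), $(Xe_2)_i=(Ue_2)_i-(\varrho+o_{\rm P}(1))\tau$, with the same shift for all $i$. Lemma A.1(ii) applied to $-e_2$ gives $\tau_2\ge(1+\varrho-o_{\rm P}(1))\tau$. So each $i\in I_2$ satisfies either $(Ue_2)_i\le-(1-o_{\rm P}(1))\tau$ or $(Ue_2)_i\ge(1+2\varrho-o_{\rm P}(1))\tau$. By Lemma A.1(i), only $o_{\rm P}(m)$ indices are of the second kind.

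Hence (A.8) applies with $e=-e_2$, and $X_{[I_2]}M_2=-(1+\varrho)\tau\mathbf 1_{I_2}e_2'+o_{\rm P}(\sqrt\omega)$. Thus $\xi_2=-e_2+o_{\rm P}(1)$ and $\varsigma_2=\mathbf 1_{I_2}/\sqrt m+o_{\rm P}(1)$. The vector $v_2=\varsigma_2/\beta'\varsigma_2$ satisfies $X'v_2=F'-\tau e_2+o_{\rm P}(\tau)$.

Let $d=(v_1-v_2)/\tau$. Then $\beta'v_1=1$, $\beta'd=0$, and $X'd=e_1+e_2+o_{\rm P}(1)$. Both $\|v_1\|_\beta$ and $\|d\|_\beta$ are $O_{\rm P}(\omega^{-1/2})$. The weights $\widehat\gamma_2$ combine $v_1$ and $d$ with the least squares coefficients of $y$ on $X'v_1$ and $X'd$. These two regressors have a nonsingular limiting Gram matrix. Since $e_1=RF'+\varrho e_2+o_{\rm P}(1)$,
$$
y=\frac{\alpha}{1+\varrho}F'+\frac{\sigma}{1+\varrho}(e_1+e_2)+o_{\rm P}(1).
$$
Therefore $\beta'\widehat\gamma_2\to\alpha/(1+\varrho)$ and $\|\widehat\gamma_2\|\to0$.

*Later steps.* We have $r_3=o_{\rm P}(1)$, and (A.9) gives $\|\beta FM_3\|_{(m)}=o_{\rm P}(\sqrt\omega)$. For a unit vector $v$ with at most $m$ nonzero entries, let $\tilde v=v-(\beta'v)v_1$. Uniformly in $v$, we have $\tilde v=O_{\rm P}(1)$, $\beta'\tilde v=0$, and $X'\tilde v=U'\tilde v=O_{\rm P}(\sqrt\omega)$. So $\Pi_2v=\Pi_2\tilde v$ differs from $\tilde v$ by a combination of $v_1$ and $d$ with $O_{\rm P}(\sqrt\omega)$ coefficients. Hence $L_2=O_{\rm P}(1)$, and Lemma A.2(ii) with $l=2$ and $j=0$ completes the proof. ∎

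### A.5 Technical Lemmas and Their Proofs

We use three known Gaussian inequalities. The first two can be found in Davidson and Szarek (2001).

- **(G1)** A $c$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2c^2)}$.
- **(G2)** For $a\le b$, the singular values of an $a\times b$ matrix of i.i.d. $\mathcal N(0,1/T)$ entries all lie within $\sqrt{a/T}+x$ of $\sqrt{b/T}$, except with probability at most $2e^{-Tx^2/2}$.
- **(G3)** If $g\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and $\|\Sigma\|\le p$, then $\mathrm E\prod_i\psi_i(g_i)\le\prod_i\{\mathrm E\psi_i(g_i)^p\}^{1/p}$ for nonnegative measurable $\psi_i$ (Chen et al. (2015), Theorem 1).

**Lemma A.1.** *Suppose that Assumptions 1 and 2 hold, and let $S$ be a non-random set with $|S|\le N/2$. There is a constant $C_0$, depending only on the bounds for $\|\Sigma_u\|$ and $1/\omega$, such that the following hold with probability approaching one.*

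*(i) $\|U_{[I]}O\|_{\rm F}\le(1+\eta+C_0\omega^{-1/4})\sqrt\omega$ for all $|I|\le m$ and all $T\times2$ matrices $O$ with orthonormal columns. In particular, $\|U\|_{(m)}=O(\sqrt\omega)$.*

*(ii) For every unit vector $e$, at least $m$ indices $i\notin S$ satisfy $(Ue)_i\ge(1-\eta)\tau$.*

*(iii) Let $\eta+C_0\omega^{-1/4}\le\epsilon<1/3$, $|I|\le m$, $\|e\|=1$, and $\|U_{[I]}e\|\ge(1-3\epsilon)\sqrt\omega$. Then $g=U_{[I]}e/\|U_{[I]}e\|$ satisfies $\|U_{[I]}-\sqrt\omega\,ge'\|\le(3\epsilon+\sqrt{8\epsilon})\sqrt\omega$.*

*(iv) Under Assumption 3, $\tau_k\ge(1-\eta)\tau$ and $\|X_{[S\setminus I_k]}e_k\|=o(\sqrt\omega)$, uniformly in $k$. If also $\omega\to\infty$, then $\|U_{[S]}\|=o(\sqrt\omega)$.*

*Proof.* Let $p=\|\Sigma_u\|\ge1$.

(i) Put $\phi(O)=\max_{|I|\le m}\|U_{[I]}O\|_{\rm F}$. For fixed $O$, each row of $\sqrt T\,UO$ has a $\chi^2_2$ squared norm. Since $\mathrm E(\chi_2^2-\ell)_+=2q$,
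$$
\mathrm E\phi(O)^2\le(m\ell+2qN)/T\le(1+\eta)^2\omega
$$
for large $\ell$. Moreover, $\phi(O)$ is a $\sqrt{p/T}$-Lipschitz function of a standard Gaussian matrix.

Let $t=\min(1/2,\omega^{-1/2})$. The matrices $O$ have a $t$-net in Frobenius norm with at most $(4/t)^{2T}$ points. By (G1) and a union bound, $\phi\le(1+\eta)\sqrt\omega+\{6p\log(4/t)\}^{1/2}$ on the net, with probability approaching one. The polar decomposition gives $\phi(A)\le\|A\|\sup_O\phi(O)$ for every $T\times2$ matrix $A$. So the supremum is at most $(1-t)^{-1}$ times the maximum over the net, which proves (i).

(ii) For fixed $e$, let $Z$ count the indices $i\notin S$ with $(Ue)_i\ge(1-\eta/2)\tau$. Each of these events has probability
$$
\pi\ge c\,\ell^{-1/2}q\exp(\ell^{3/4}/4)\ge q\ell^3
$$
for large $\ell$. By (G3), $\mathrm Ee^{-Z}\le\exp\{-N\pi/(4p)\}$, so $\mathrm P(Z<2m)\le\exp\{2m-m\ell^3/(4p)\}$.

The unit sphere has a $1/\ell$-net with at most $(3\ell)^T=\exp\{O(m\ell\log\ell)\}$ points. Hence $Z\ge2m$ at every net point, with probability approaching one. If $e_0$ is the net point nearest to $e$, then (i) gives $\|U(e-e_0)\|_{(m)}=O(\sqrt\omega/\ell)$. So fewer than $m$ entries of $U(e-e_0)$ exceed $\eta\tau/2$ in absolute value, and (ii) follows.

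(iii) By (i), $\|U_{[I]}e\|$ is within $3\epsilon\sqrt\omega$ of $\sqrt\omega$. For a unit vector $w\perp e$, applying (i) to $O=(e,w)$ gives $\|U_{[I]}w\|^2\le\{(1+\epsilon)^2-(1-3\epsilon)^2\}\omega\le8\epsilon\omega$.

(iv) The lower bound on $\tau_k$ follows from (ii). Since $I_k$ contains at least $m-N_0$ indices outside $S$, we have $(m-N_0)\tau_k^2\le\|U\|_{(m)}^2$. Hence $\|X_{[S\setminus I_k]}e_k\|^2\le N_0\tau_k^2=o(\omega)$. Finally, (G2) gives $\|U_{[S]}\|\le\sqrt p\,(2+\sqrt{N_0/T})$ with probability approaching one, and $N_0/T=o(\omega)$. ∎

The next lemma is deterministic. It shows that the residual shrinks faster than the projections can inflate the weights.

**Lemma A.2.** *Suppose that the conclusions of Lemma A.1(i)–(iii) hold, and that for some $l\ge0$,*
$$
\epsilon:=\eta+C_0\omega^{-1/4}+\omega^{-1/2}\|\beta FM_{l+1}\|_{(m)}\le1/144 .
$$

*(i) For $k>l$, let $g_k=U_{[I_k]}e_k/\|U_{[I_k]}e_k\|$. Both $U_{[I_k]}$ and $X_{[I_k]}M_{l+1}$ are within $4\sqrt{\epsilon\omega}$ of $\sqrt\omega\,g_ke_k'$.*

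*(ii) For all $j\ge0$, $\max_{k\ge l+j}\sqrt\omega\|\widehat\gamma_k-\widehat\gamma_{l+j}\|_\beta\le6L_l(9\sqrt\epsilon)^j\|r_{l+1}\|$.*

*Proof.* (i) Since $M_{l+1}e_k=e_k$, we have $\|(X-U)e_k\|_{(m)}\le\epsilon\sqrt\omega$. By the selection rule and Lemma A.1(ii),
$$
\|X_{[I_k]}e_k\|=\|Xe_k\|_{(m)}\ge(1-2\epsilon)\sqrt\omega .
$$
So $\|U_{[I_k]}e_k\|\ge(1-3\epsilon)\sqrt\omega$. The claim follows from Lemma A.1(iii) and $4\epsilon+\sqrt{8\epsilon}\le4\sqrt\epsilon$.

(ii) The last display gives $s_k\ge\frac23\sqrt\omega$. By (i), the component of $s_k\xi_k=M_kX'\varsigma_k$ orthogonal to $e_k$ has norm at most $4\sqrt{\epsilon\omega}$. The sine of the angle between $\xi_k$ and $r_k$ is therefore at most $6\sqrt\epsilon$, which means that
$$
\|r_{k+1}\|\le6\sqrt\epsilon\,\|r_k\|.
$$
For $l<i<k$, we have $e_k'\xi_i=0$, so (i) gives $|\varsigma_k'X\xi_i|\le4\sqrt{\epsilon\omega}\le s_k/2$. By (A.1),
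$$
\sqrt\omega\|\zeta_k\|_\beta\le\tfrac32L_l+\tfrac12\sum_{l<i<k}\sqrt\omega\|\zeta_i\|_\beta .
$$
Induction yields $\sqrt\omega\|\zeta_k\|_\beta\le(3/2)^{k-l}L_l$. Since $|\xi_k'y|\le\|r_k\|$,
$$
\sqrt\omega\|\widehat\gamma_k-\widehat\gamma_{k-1}\|_\beta\le\tfrac32L_l(9\sqrt\epsilon)^{k-l-1}\|r_{l+1}\|.
$$
Summing over $k>l+j$ and using $9\sqrt\epsilon\le3/4$ proves (ii). ∎

**Lemma A.3.** *Suppose that Assumptions 1–4 hold and $\omega/\lambda_K\to0$. Then:*

*(i) For $k\le K$, $\varsigma_k=b_k+o_{\rm P}(1)$ and $\xi_k=F_k'+o_{\rm P}(1)$. Hence $r_k=\sum_{j\ge k}\alpha_jF_j'+z+o_{\rm P}(1)$ for $k\le K+1$.*

*(ii) $B'XM_{K+1}=o_{\rm P}(\sqrt\omega)$. Equivalently, $XM_{K+1}=(\mathbb I_N-BB')UM_{K+1}+o_{\rm P}(\sqrt\omega)$.*

*(iii) $\widehat\gamma_K=o_{\rm P}(\omega^{-1/2})$ and $L_K=O_{\rm P}(1)$. Uniformly over unit vectors $v$ with at most $m$ nonzero entries, $\Pi_Kv=(\mathbb I_N-BB')v+o_{\rm P}(1)$.*

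*(iv) If $k\ge K$ is fixed and $\widehat\gamma_k=O_{\rm P}(\omega^{-1/2})$, then $\beta'\widehat\gamma_k=\alpha-FU'\widehat\gamma_k+o_{\rm P}(1)$.*

*Proof.* Let $k\le K+1$, and assume that (i) holds for the earlier steps. Put $B_k=(b_1,\dots,b_{k-1})$, $V_k=(\varsigma_1,\dots,\varsigma_{k-1})$, and $\lambda_{K+1}=0$. We have
$$
XM_k=B_kB_k'XM_k+\sum_{j\ge k}\beta_jF_jM_k+(\mathbb I_N-B_kB_k')UM_k. \tag{A.10}
$$
Both $B_k$ and $V_k$ are supported on $H_k$, which has at most $km$ elements. Since $V_k'XM_k=0$,
$$
\|B_k'XM_k\|\le\|B_k-V_k\|\,\|X_{[H_k]}M_k\|\le o_{\rm P}(1)\big\{\|B_k'XM_k\|+\sqrt{\lambda_k}+\sqrt\omega\big\}.
$$
Thus $B_k'XM_k=o_{\rm P}(\sqrt{\lambda_k}+\sqrt\omega)$. For $k=K+1$, this is (ii).

For $k\le K$, we have $F_jM_k=F_j+o_{\rm P}(1)$ whenever $j\ge k$. So (A.10) gives, uniformly over $|I|\le m$,
$$
X_{[I]}M_k=\sum_{j\ge k}\beta_{j[I]}F_j+o_{\rm P}(\sqrt{\lambda_k}).
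$$
Take $I=S\setminus I_k$ and multiply by $y$. Lemma A.1(iv) shows that $\sum_{j\ge k}\alpha_j\beta_{j[S\setminus I_k]}=o_{\rm P}(\sqrt{\lambda_k})$. Assumption 4 holds for every sequence of sets, hence uniformly over sets, so it applies to this random set. It gives $\beta_{j[S\setminus I_k]}=o_{\rm P}(\sqrt{\lambda_k})$ for $j\ge k$. Therefore
$$
X_{[I_k]}M_k=\sum_{j\ge k}\sqrt{\lambda_j}\,b_jF_j+o_{\rm P}(\sqrt{\lambda_k}).
$$
The gap between $\lambda_k$ and $\lambda_{k+1}$ yields (i) at step $k$.

Next let $\Xi=(\xi_1,\dots,\xi_K)=F'+o_{\rm P}(1)$. Uniformly over vectors $w$ with at most a fixed multiple of $m$ nonzero entries,
$$
\Xi'X'w=(\mathbb I_K+o_{\rm P}(1))\beta'w+FU'w+o_{\rm P}(\sqrt\omega)\|w\|. \tag{A.11}
$$
Consequently, $\|\beta'w\|=O_{\rm P}(\|\Xi'X'w\|+\sqrt\omega\|w\|)$, and
$$
\|B'w\|\le\lambda_K^{-1/2}\|\beta'w\|=O_{\rm P}(\lambda_K^{-1/2})\|\Xi'X'w\|+o_{\rm P}(1)\|w\|. \tag{A.12}
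$$
For $k\ge K$, we have $\Xi'X'\widehat\gamma_k=\Xi'y\to\alpha$. Inserting this in (A.11) proves (iv).

The vector $\widehat\gamma_K$ lies in the span of $V_{K+1}=B+o_{\rm P}(1)$, so $\|\widehat\gamma_K\|=(1+o_{\rm P}(1))\|B'\widehat\gamma_K\|$. Then (A.12) gives $\widehat\gamma_K=O_{\rm P}(\lambda_K^{-1/2})=o_{\rm P}(\omega^{-1/2})$.

Finally, write $w=\Pi_Kv=v-V_{K+1}c$, which satisfies $\Xi'X'w=0$. By (A.12), $B'v-c=o_{\rm P}(1+\|c\|)$, so $c=B'v+o_{\rm P}(1)$. This gives the expansion of $\Pi_Kv$. It also gives $\beta'w=O_{\rm P}(\sqrt\omega)$, and hence $L_K=O_{\rm P}(1)$. ∎

The last lemma shows that newly selected predictors behave like unselected noise in every direction except the one used to select them.

**Lemma A.4.** *Suppose that Assumptions 1–3 hold with $\Sigma_u=\mathbb I_N$ and bounded $\omega$. Fix $k$, and let*
$$
J_k=I_k\setminus H_k,\qquad\theta_k=U_{[J_k]}e_k,\qquad W_k=U_{[J_k]}-\theta_ke_k'.
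$$
*Let $A_k$ be the orthogonal projection on the span of $z$ and the rows of $F$ and $X_{[H_k]}$. Then:*

*(i) $\theta_k=\tau\,\mathrm{sign}(\theta_k)+o_{\rm P}(1)$, $W_kW_k'=(\mathbb I_N)_{[J_k]}+o_{\rm P}(1)$, and $W_kA_k=o_{\rm P}(1)$.*

*(ii) Any random set $I$ with $|I|=o_{\rm P}(m)$ satisfies $\|U_{[I]}\|\le1+o_{\rm P}(1)$.*

*Proof.* Here $m=\omega T/\ell=o(T)$, so $A_k$ has rank $o(T)$. For $n\le m$,
$$
\binom Nn\le(eN/n)^n\le\exp(n\ell/2+m). \tag{A.13}
$$

(i) Let $\mathcal G$ be generated by $F$, $z$, $I_1,\dots,I_{k-1}$, and $X_{[H_k]}$. For prescribed values of $I_1,\dots,I_{k-1}$, the quantities $e_1,\dots,e_k$, $\tau_1,\dots,\tau_{k-1}$ and $A_k$ are functions of $(F,z,X_{[H_k]})$. Up to a null event, the algorithm selects these sets exactly when a condition on $(F,z,X_{[H_k]})$ holds and every row outside $H_k$ lies in
$$
\mathcal C=\{u:|u'e_i|<\tau_i\text{ for all }i<k\}.
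$$
Given $\mathcal G$, those rows are therefore independent $\mathcal N(0,\mathbb I_T/T)$ vectors conditioned on $\mathcal C$.

By Lemma A.1(iv), we may restrict attention to the $\mathcal G$-measurable event $\min_{i<k}\tau_i\ge(1-\eta)\tau$. On this event, $\mathcal C$ eventually has Gaussian measure at least $1/2$. The conditional probability of an event concerning $n$ given rows is then at most $2^n$ times its probability under the unconditioned Gaussian law.

Fix $t\in(0,1)$. For a set $J$ of $n\le m$ rows outside $H_k$, put $\theta=U_{[J]}e_k$ and $W=U_{[J]}-\theta e_k'$. Call $J$ bad if either of the following holds:

- $\|\theta\|^2>n\tau^2+t$;
- $\|\theta\|^2\ge(1-\eta)^2n\tau^2$ and $\max\{\|WW'-(\mathbb I_N)_{[J]}\|,\|WA_k\|\}>t$.

Under the unconditioned law, $T\|\theta\|^2\sim\chi_n^2$ is independent of $W$. Chernoff's bound gives $\mathrm P(\chi_n^2\ge x)\le\ell^{n/2}\exp\{-(1-1/\ell)x/2\}$. So the first event has probability at most $\exp\{-n\ell/2-tT/2+o(T)\}$. In the second event, the condition on $\theta$ has probability at most $\exp\{-n\ell/2+o(T)\}$. By (G2), the condition on $W$ eventually has probability at most $e^{-c_tT}$, for some $c_t\in(0,t/2]$. These bounds are uniform in $n$.

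By (A.13), the conditional probability that a bad set exists is at most $2m\exp\{2m-c_tT+o(T)\}$, which tends to zero. Every entry of $\theta_k$ on $J_k$ is at least $(1-\eta)\tau$ in absolute value. Since $t$ is arbitrary, the claims about $W_k$ follow, together with $\|\theta_k\|^2\le|J_k|\tau^2+o_{\rm P}(1)$. Expanding the square then gives
$$
\|\theta_k-\tau\,\mathrm{sign}(\theta_k)\|^2\le2\eta\omega+o_{\rm P}(1)=o_{\rm P}(1).
$$

(ii) For fixed $t\in(0,1)$, (G2) and (A.13) give $\max_{|I|\le tm}\|U_{[I]}\|\le1+2\sqrt{t\omega}$ with probability approaching one. Letting $t\to0$ proves the claim. ∎
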